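# Global thresholding on the sphere with windows of finite smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how well global needlet thresholding can estimate a bounded regression function on $\mathbb S^d$, $d\ge2$, when the squared window has finitely many singularities of order $\delta\ge0$, as sharp and spline windows do. The retained levels and a common dilation of the frequency bands may depend on the data in any way. For the $L^p$-risk over balls of $\mathcal B^s_{r,q}$, $r\ge p$, the best rate is the usual one with $s$ replaced by $s-\kappa$, where
$$\kappa=\max\Big\{0,\ \frac d{d+1}\Big(\frac{d-1}2-\delta\Big)-\frac dp,\ \frac dr-\frac{d+1}2-\delta\Big\}.$$
This holds for $s>\kappa$ (and $s\ge d/r$ if $r<2$), up to a logarithm in a borderline case. The lower bound for $p=\infty$ assumes Gaussian errors. Fixed bands can be polynomially worse, even when $s$ is known. The proof rests on a sharp estimate for the best partial sum in each octave of frequencies. For example, on $\mathbb S^2$ every Hölder function of order greater than $1/3$ has a uniformly convergent subsequence of spherical harmonic partial sums, and some Hölder function of order $1/3$ has none.

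## 1. Introduction

This paper asks how far the smoothness of the needlet window can be lowered in global thresholding, and what is lost beyond that point.

Let $d\ge2$ and $\eta=(d-1)/2$, and give $\mathbb S^d$ its uniform probability measure. We observe
$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
where $\|f\|_\infty\le M$ and the $X_i$ are independent and uniform. The errors are i.i.d., centered, sub-Gaussian and independent of the design, with variance $\sigma^2>0$.

### 1.1. An overview of the literature

Global thresholding keeps or discards whole resolution levels. Its $L^p$ theory on the line is due to Kerkyacharian et al. [13]. Durastanti [8] carried it to the sphere using the needlets of Narcowich et al. [18]. For local and block needlet rules, see [1, 7, 10, 17]. Needlets with more general deterministic bands are constructed in [9].

The window in [8] is only required to be $C^\rho$ for some $\rho\ge1$, which admits the Bernstein polynomial windows of [16]. Finite smoothness is known to affect the $L^p$ norms of summation operators; see Bonami and Clerc [2], Sogge [20], and Wang and Sloan [22]. Those results fix the cut-off frequency before the function is chosen, whereas a statistician can choose it after seeing the data.

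In $\mathbb R^d$, averaging over the cut-off improves the estimates for Riesz means; see Christ [5] and Lee et al. [14]. On the circle, subsequences of Fourier sums were studied by Busko [3] and Oskolkov [19]. There, only logarithmic factors are at stake.

### 1.2. Main results

Fix $B>1$. A *cut-off of order* $\delta\ge0$ is a nonincreasing function $\varphi$, equal to $1$ on $[0,1/B]$ and to $0$ on $[1,\infty)$, such that
$$\varphi(t)=\varphi_0(t)+\sum_{i=1}^I\chi_i(t)(t_i-t)_+^\delta,\qquad\text{and}\qquad \varphi(t)=\chi(t)(1-t)_+^\delta\ \text{ near }t=1.\tag{1}$$
Here $\varphi_0$ and $\chi$ are $C^\infty$, $\chi(1)>0$, $\chi_i\in C_c^\infty(0,\infty)$, $t_i\in[1/B,1]$, and $x_+^0=\mathbf 1\{x>0\}$. The needlet window $b\ge0$ is given by $b^2(t)=\varphi(t/B)-\varphi(t)$.

The sharp cut-off $\mathbf 1_{[0,1)}$ has order $0$. The Bernstein cut-off, which is $C^k$ and is a polynomial of degree $2k+1$ on $[1/B,1]$, has order $k+1$.

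For $\vartheta\in(1/B,1]$, let $\psi_{j,k}$ be the needlets with weights $b(\ell/(\vartheta B^j))$, and put $\hat\beta_{j,k}=n^{-1}\sum_iY_i\psi_{j,k}(X_i)$. Let $\mathcal G_n$ be the class of estimators
$$\hat f=\tau_{-1}\bar Y+\sum_{j=0}^{J_n}\tau_j\sum_k\hat\beta_{j,k}\psi_{j,k},\qquad J_n=\lfloor\log_Bn^{1/d}\rfloor,\tag{2}$$
where $\tau_j\in\{0,1\}$ and $\vartheta$ are arbitrary measurable functions of the data. The subclass $\mathcal G_n^0$ with $\vartheta=1$ contains the estimators of [8] built on this window.

For $1\le p\le r\le\infty$, define
$$\gamma=\max\Big\{\frac{d(\eta-\delta)}{d+1}-\frac dp,\ \frac dr-\frac{d+1}2-\delta\Big\},\qquad \gamma_0=\max\Big\{\eta-\delta-\frac dp,\ \frac dr-\frac{d+1}2-\delta\Big\}.$$
Set $\kappa=\max(\gamma,0)$, $\kappa_0=\max(\gamma_0,0)$ and $p_c=2(d+1)/(d-1)$.

Let $\mathcal F=\{f:\|f\|_{\mathcal B^s_{r,q}}\le R,\ \|f\|_\infty\le M\}$, where $R,M>0$. The risk and the rate are
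$$\mathcal R_n(\hat f)=\sup_{f\in\mathcal F}\big(\mathrm E\|\hat f-f\|_p^{\bar p}\big)^{1/\bar p},\qquad \rho_n(t)=\begin{cases}n^{-t/(2t+d)},&p<\infty,\\ (n/\ln n)^{-t/(2t+d)},&p=\infty,\end{cases}$$
with $\bar p=p$ if $p<\infty$ and $\bar p=1$ otherwise. Thus $\rho_n(s)$ is the usual minimax rate.

**Theorem 1.1.** *Let $\varphi$ have order $\delta$. Let $1\le p\le r\le\infty$, $1\le q\le\infty$ and $s>\kappa$, with $s\ge d/r$ if $r<2$. The following hold for all large $n$.*

*(i) If $p<\infty$, or if the errors are Gaussian, then*
$$\inf_{\hat f\in\mathcal G_n}\mathcal R_n(\hat f)\ge c\,\rho_n(s-\kappa).$$

*(ii) There is $\hat f^*\in\mathcal G_n$, not depending on $s,r,q,R$, with $\mathcal R_n(\hat f^*)\le C\rho_n(s-\kappa)$ if $\gamma\ne0$, and $\mathcal R_n(\hat f^*)\le C\rho_n(s)\ln n$ if $\gamma=0$.*

**Theorem 1.2.** *Under the assumptions of Theorem 1.1(i), let $s>\kappa_0$. Then, for large $n$,*
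$$\inf_{\hat f\in\mathcal G_n^0}\mathcal R_n(\hat f)\ge c\,\rho_n(s-\kappa_0).$$
*If $p\ge p_c$ and $\gamma_0\ne0$, this rate is attained in $\mathcal G_n^0$.*

Theorem 1.1 comes from an approximation result. Let $P_\ell$ project onto the spherical harmonics of degree $\ell$, and put $S_L=\sum_\ell\varphi(\ell/L)P_\ell$. Write $E_N(f)_r$ for the $L^r$ distance from $f$ to the polynomials of degree less than $N$.

**Theorem 1.3.** *Let $\varphi$ have order $\delta$, and let $1\le p\le r\le\infty$.*

*(i) For $f\in L^r$ and $N=2,4,8,\dots$,*
$$\frac1N\sum_{L=N}^{2N-1}\|S_Lf-f\|_p\le CN^\kappa E_{N/B}(f)_r,$$
*where $N^\kappa$ is replaced by $\ln N$ if $\gamma=0$.*

*(ii) If $\kappa>0$, then for each $s>0$ there is $F\in\mathcal B^s_{r,\infty}$ such that $\|S_LF-F\|_p\ge cL^{\kappa-s}$ for every sufficiently large real $L$.*

### 1.3. Comparison with other results

Theorem 1.2 shows that the optimal rate stated in [8] needs a window whose smoothness grows with the dimension. No change of threshold statistic can replace this requirement; see Example 4.2.

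Theorem 1.1 shows how much one further data-driven parameter recovers. With the sharp cut-off, $\hat f^*$ is a truncated spherical harmonic series. It attains $\rho_n(s)$ for $2d/(d+1)<p<p_c$, although the truncation operators are uniformly bounded on $L^p$ only for $p=2$ [2].

The upper bounds use the localization method of Fefferman and Stein [11, 20], and the gain from averaging over $L$ follows the Euclidean arguments of [5, 14]. We claim no novelty for these steps. To our knowledge, the factor $d/(d+1)$, the function proving it sharp, and the resulting statistical rates are new.

The factor $d/(d+1)$ comes from the finite volume of the sphere. A wave of frequency about $N$ that focuses inside a cap of radius $1/w$ spoils about $w$ consecutive cut-offs. There is room for about $w^d$ such caps, so a whole octave can be spoiled once $w^{d+1}\asymp N$.

We do not decide whether a logarithmic loss is necessary when $\gamma=0$. Also, $\hat f^*$ uses $p$, $M$, the sub-Gaussian constant and a smooth pilot estimator. Its role is to show that the exponent in the lower bound is exact.

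### 1.4. Plan of the paper

Section 2 collects the tools from harmonic analysis. Section 3 states the auxiliary bounds and defines $\hat f^*$. Section 4 gives examples, and Section 5 contains the proofs.

## 2. Preliminaries

Positive constants $c,C$ may change from line to line. They never depend on $n$ or on the frequency parameters.

### 2.1. Harmonic analysis and needlets

Let $Z_\ell(x,y)$ be the kernel of $P_\ell$, so that $Z_\ell(x,x)\asymp(1+\ell)^{d-1}$. Write $m(D)=\sum_\ell m(\ell)P_\ell$. We use four published facts.

**(F1) Smooth multipliers** [6, 18]. If $a\in C_c^\infty[0,\infty)$ is constant near $0$, the kernel of $a(D/N)$ is bounded by $C_AN^d(1+N\operatorname{dist}(x,y))^{-A}$ for all $A$ and $N\ge1$. The constant is controlled by the support of $a'$ and finitely many derivatives of $a$.

These operators are therefore uniformly bounded on every $L^u$. Another consequence is Nikolskii's inequality $\|g\|_\infty\le CN^{d/u}\|g\|_u$ for polynomials of degree at most $N$, with $C$ independent of $u\in[1,\infty]$. We fix smooth multipliers $V_N$ with symbols in $[0,1]$, equal to $1$ for $\ell\le2N$ and to $0$ for $\ell\ge4N$.

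**(F2) Sogge's inequality** [20]. For $p_c\le u\le\infty$, one has $\|P_\ell g\|_u\le C(1+\ell)^{\eta-d/u}\|P_\ell g\|_2$.

**(F3) Finite propagation** [4]. One has $(D+\eta)^2=-\Delta+\eta^2$. If $m$ is an even Schwartz function with Fourier transform supported in $[-t,t]$, then $m(D+\eta)$ enlarges supports by distance at most $t$.

**(F4) Gegenbauer polynomials** [21, Theorems 7.32.2 and 8.21.13]. Let $G_\ell(\cos\theta)$ be the orthonormal polynomials for the probability measure $c_d\sin^{2\eta}\theta\,d\theta$ on $[0,\pi]$. Then $Z_\ell(x,y)=G_\ell(1)G_\ell(\langle x,y\rangle)$ and $|G_\ell|\le G_\ell(1)\asymp\ell^\eta$. The ratio of consecutive leading coefficients tends to $2$, and
$$\sqrt{c_d}\,\sin^\eta\theta\;G_\ell(\cos\theta)=\sqrt{2/\pi}\,\cos\big((\ell+\eta)\theta-\eta\pi/2\big)+O\big(\min\{1,(\ell\sin\theta)^{-1}\}\big).\tag{3}$$

Fix a pole $e$, regard functions of $t=\langle x,e\rangle$ as functions on $\mathbb S^d$, and put
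$$g_\ell=(1-t^2)^dG_{\ell+2d}(t).$$
By orthogonality and parity, $g_\ell$ contains only the degrees $\ell,\ell+2,\dots,\ell+4d$. By (F4),
$$\|g_\ell\|_\infty\le C,\qquad|\langle g_\ell,G_\ell\rangle|\to4^{-d}.\tag{4}$$

The needlets are $\psi_{j,k}=\sqrt{\lambda_{j,k}}\sum_\ell b(\ell/(\vartheta B^j))Z_\ell(\cdot,x_{j,k})$, where $(x_{j,k},\lambda_{j,k})_k$ is a positive cubature exact to degree $2B^{j+1}$. Let $\hat\mu$ be the measure with mass $Y_i/n$ at $X_i$, and put $\xi=\hat\mu-f$. Exactness gives
$$\sum_k\hat\beta_{j,k}\psi_{j,k}=b^2\big(D/(\vartheta B^j)\big)\hat\mu .$$

If $J\ge0$ is the highest level kept in (2), call $L=\vartheta B^{J+1}$ the *edge* of $\hat f$. If there is no such level, put $L=1$. Then $1\le L\le Bn^{1/d}$, and
$$\hat f=m(D)\hat\mu,\qquad\text{where } m(\ell)=\varphi(\ell/L)\ \text{ for }\ell>L/B.\tag{5}$$
The lower bounds use no other property of $\hat f$. Conversely, for $1\le L\le n^{1/d}$, a telescoping sum shows that $S_L\hat\mu$ has the form (2).

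### 2.2. Besov spaces

We use the norm
$$\|f\|_{\mathcal B^s_{r,q}}=\|f\|_r+\big\|(2^{js}E_{2^j}(f)_r)_{j\ge0}\big\|_{\ell^q},$$
which does not depend on a window; see [18]. A sum of polynomials of degree $O(N)$ and $L^r$ norm $O(N^{-s})$, over a geometric sequence of $N$, belongs to $\mathcal B^s_{r,\infty}$.

If $F\in\mathcal B^t_{r,\infty}$ and $0<t<s$, then summation over dyadic scales and (F1) give
$$\|V_NF\|_{\mathcal B^s_{r,1}}\le CN^{s-t},\qquad\text{and}\qquad\|V_NF\|_\infty\le CN^{d/r-t}\ \text{ if }t<d/r.\tag{6}$$

## 3. Global thresholding with movable bands

### 3.1. The bias

Let $N$ be a power of two, and let $\operatorname{Av}$ denote the average over the integers $L\in[N,2N)$.

**Lemma 3.1.** *Let $h(t)=\tilde\chi(t)(t_0-t)_+^\delta$, with $\tilde\chi\in C_c^\infty(0,\infty)$ and $0<t_0\le1$. For real $L\in[N,2N]$, one can write $h(D/L)=\sum_\nu T_{\nu,L}$ over $\nu=1,2,4,\dots,2N$. The $T_{\nu,L}$ are multipliers whose symbols satisfy, for every $A$,*
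$$|t_{\nu,L}(\ell)|\le C_A\nu^{-\delta}\big(1+\nu|\ell-t_0L|/N\big)^{-A}.\tag{7}$$
*Moreover, if $\|g\|_u\le1$, then:*

*(a) $\|T_{\nu,L}g\|_u\le C\nu^{\eta-\delta-d/u}$ for $p_c\le u\le\infty$;*

*(b) $\operatorname{Av}\|T_{\nu,L}g\|_u\le C\min\{\nu^{\eta-\delta-(d+1)/u},\ \nu^{-\delta-1}N^{d/2-d/u}\}$ for $p_c\le u\le\infty$;*

*(c) $\operatorname{Av}\|T_{\nu,L}g\|_u\le C\nu^{-\epsilon}$ for $2\le u<p_c$, where $\epsilon=\epsilon(u,d)>0$;*

*(d) $\operatorname{Av}\|T_{\nu,L}g\|_u\le C\nu^{d/u-(d+1)/2-\delta}$ for $1\le u\le2$.*

To isolate the edge, choose a smooth $0\le\chi_0\le1$ equal to $1$ near $1$. Take its support inside $(1/B,B)\cap(1/2,2)$, and so small that the second identity in (1) holds there with $\chi>0$. Put
$$A_L=(\chi_0/\chi)(D/L),\qquad H_L=\chi_0(D/L)(1-D/L)_+^\delta .$$
Then $A_L$ is a smooth multiplier, and $A_Lm(D)=H_L$ for every $m$ as in (5).

**Proposition 3.2.** *Let $s>0$.*

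*(i) If $\kappa>0$, there is $F\in\mathcal B^s_{r,\infty}$ with $\|H_LF\|_p\ge cL^{\kappa-s}$ for all large real $L$.*

*(ii) If $\kappa_0>0$, there is $F\in\mathcal B^s_{r,\infty}$ with $\|H_LF\|_p\ge cL^{\kappa_0-s}$ for all large $L$ of the form $B^j$.*

*Each hypothesis forces $r<2$ or $p>2$. When $p>2$, one can take $F\in\mathcal B^s_{\infty,\infty}$.*

### 3.2. The stochastic term

Put $v(N)=(N^d/n)^{1/2}$ if $p<\infty$, and $v(N)=(N^d\ln n/n)^{1/2}$ if $p=\infty$. The next two results are uniform over $\|f\|_\infty\le M$.

**Proposition 3.3.** *Let $e^{\sqrt{\ln n}}\le N\le(n/\ln^2n)^{1/d}$. Let $m$ be deterministic, with $|m|\le1$ and $m(\ell)=0$ for $\ell\ge4N$. For fixed $A\ge1$ and $k=A\ln n$,*
$$\big(\mathrm E\|m(D)\xi\|_p^k\big)^{1/k}\le C_Av(N).$$

**Proposition 3.4.** *Let $n^\alpha\le N^d\le n^{1-\alpha}$ for a fixed $\alpha>0$. If $p=\infty$, let the errors be Gaussian. With probability tending to one, every $\hat f$ of the form (5) with $N<L\le Bn^{1/d}$ satisfies*
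$$\|\hat f-f\|_p\ge c\,v(N)-CE_{N/B}(f)_p .$$

### 3.3. The estimation procedure

The pilot is chosen by Lepski's method [15]. Let $\mathcal N$ consist of the powers of two in the range of Proposition 3.3, and put $C_*=eC_A$ with $A=4\bar p$. Let $\tilde N$ be the least $N\in\mathcal N$ such that
$$\|V_{N'}\hat\mu-V_N\hat\mu\|_p\le4C_*v(N')\qquad\text{for all }N'\in\mathcal N,\ N'\ge N.$$
Put $\tilde f=V_{\tilde N}\hat\mu$. Let $\hat L$ be the least minimizer of $\|S_L\hat\mu-\tilde f\|_p$ over the integers $1\le L\le n^{1/d}$, and set
$$\hat f^*=S_{\hat L}\hat\mu\in\mathcal G_n .$$

## 4. Examples

**Example 4.1.** For the sharp cut-off on $\mathbb S^2$ and $r=p$, the exponents are as follows.

| | $1\le p\le4/3$ | $4/3\le p\le4$ | $4\le p\le6$ | $6\le p\le\infty$ |
|---|---|---|---|---|
| Fixed bands, $\kappa_0$ | $2/p-3/2$ | $0$ | $1/2-2/p$ | $1/2-2/p$ |
| Movable bands, $\kappa$ | $2/p-3/2$ | $0$ | $0$ | $1/3-2/p$ |

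Take $p=\infty$, $s=1$ and Gaussian errors. The best rate is $(\ln n/n)^{1/6}$ in $\mathcal G_n^0$ and $(\ln n/n)^{1/5}$ in $\mathcal G_n$, whereas $\rho_n(1)=(\ln n/n)^{1/4}$.

**Example 4.2.** A Bernstein cut-off of order $\delta$ gives $b\in C^\rho$ for every integer $\rho<\delta/2$. Take $\delta=17$, $\rho=p=r=8$, $d=48$ and $s=7$. These values meet the hypotheses of [8, Theorem 1.1], including the choice $r=\rho$ proposed in Remark 3.1 there. Since $\kappa_0=1/2$, no rule for selecting the levels attains $\rho_n(s)$.

**Example 4.3.** Apply Theorem 1.3 to the sharp cut-off.

- If $2d/(d+1)<p<p_c$, every $f\in L^p$ has a subsequence of partial sums converging in $L^p$.
- For each $p\in[1,\infty]$ outside the closure of this interval, some $F\in L^p$ has $\|S_LF\|_p\to\infty$.
- Every member of $\mathcal B^s_{\infty,\infty}$ has a uniformly convergent subsequence of partial sums if and only if $s>d(d-1)/(2d+2)$.

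## 5. Proofs

### 5.1. Proofs of the main results

**Proof of Theorem 1.3.** (i) Let $u$ be the point of $[p,r]$ closest to $2$. We show that $\operatorname{Av}\|S_Lg\|_u\le CN^\kappa\|g\|_u$, with $\ln N$ in place of $N^\kappa$ if $\gamma=0$. This suffices, because $S_L$ reproduces polynomials of degree less than $N/B$.

The term $\varphi_0$ in (1) is covered by (F1). For the other terms, sum the bounds of Lemma 3.1 over $\nu$. When $u<p_c$, parts (c) and (d) give the claim directly.

When $u\ge p_c$, we have $u=p$, and the two bounds in (b) coincide at $\nu_*=N^{d/(d+1)}$. Use the first for $\nu\le\nu_*$ and the second for $\nu>\nu_*$. The sum is $O(1)$ if $\gamma<0$ and $O(\ln N)$ if $\gamma=0$. If $\gamma>0$, it is at most
$$C\nu_*^{\eta-\delta-(d+1)/p}=CN^\kappa.$$

(ii) Take $F$ from Proposition 3.2(i). We have $A_L(S_LF-F)=H_LF-A_LF$, and $\|A_LF\|_p\le CE_{L/2}(F)_p\le CL^{-s}$. Since $A_L$ is uniformly bounded on $L^p$ and $\kappa>0$, the claim follows. ∎

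**Proof of Theorem 1.1.** Define $N_*$ by $v(N_*)=N_*^{\kappa-s}$. This common value is $\rho_n(s-\kappa)$.

*Lower bound when $\kappa>0$.* Let $F$ be given by Proposition 3.2(i) with smoothness $\kappa$, so that $\|H_LF\|_p\ge c$ for large $L$. Put
$$N=\epsilon N_*,\qquad f=c_0N^{\kappa-s}V_NF .$$
By (6), $f\in\mathcal F$ for a small $c_0$ independent of $\epsilon$. Here the bound $\|f\|_\infty\le M$ uses $F\in L^\infty$ when $p>2$, and $s\ge d/r>\kappa$ when $r<2$.

Let $L$ be the edge of $\hat f$, and let $L_1$ be a large constant. There are three ranges.

*First, let $L_1\le L\le N$.* We have
$$A_L(\hat f-f)=H_Lf-A_Lf+H_L\xi .$$
The symbol of $V_N$ equals $1$ on the degrees involved, and $\|A_LF\|_p\le CL^{-\kappa}$. For $L_1$ large enough, it follows that
$$C\|\hat f-f\|_p\ge c_1N^{\kappa-s}-\|H_L\xi\|_p .$$
The symbol of $H_L$ has uniformly bounded variation, so summation by parts gives
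$$\sup_{L\le N}\|H_L\xi\|_p\le C\max_{\ell\le N}\|(P_0+\dots+P_\ell)\xi\|_p .$$
The maximum has at most $n$ terms. By Proposition 3.3 with $k=\ln n$, its expectation is at most
$$Cv(N)=C\epsilon^{d/2+s-\kappa}N^{\kappa-s}.$$
Fix $\epsilon$ small. Then, with probability at least $3/4$, the loss is at least $cN^{\kappa-s}$ throughout this range.

*Second, let $L<L_1$.* Since $F$ is not a polynomial, there is a fixed $\ell_1\ge L_1$ with $P_{\ell_1}F\ne0$. As $P_{\ell_1}\hat f=0$, the loss is at least $c\|P_{\ell_1}f\|_2\ge c'N^{\kappa-s}$.

*Third, let $L>N$.* With probability tending to one, Proposition 3.4 bounds the loss below by $cv(N)-CN^{-s}$. Since $\kappa>0$, we have $N^{-s}=o(v(N))$.

Thus, on an event of probability at least $1/2$, every choice of $\vartheta$ and $(\tau_j)$ has loss at least $c\rho_n(s-\kappa)$.

*Lower bound when $\kappa=0$.* Put $N=N_*$ and $f=c_0N^{-s}g_{\lceil N\rceil}$, which lies in $\mathcal F$ for small $c_0$. If $L\le N$, then $\hat f$ is orthogonal to $g_{\lceil N\rceil}$, so (4) gives $\|\hat f-f\|_1\ge cc_0N^{-s}$. If $L>N$, Proposition 3.4 gives a loss of at least $(c-Cc_0)N^{-s}$, with probability tending to one. It remains to take $c_0$ small.

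*Upper bound.* Let $\Omega$ be the event that $\|V_N\xi\|_p\le C_*v(N)$ for all $N\in\mathcal N$. Proposition 3.3 and Markov's inequality give $\Pr(\Omega^c)\le n^{1-4\bar p}$.

On $\mathcal F$ we have $\|V_Nf-f\|_p\le CN^{-s}$. Hence there is $N_0\in\mathcal N$ with $v(N_0)\le C\rho_n(s)$ such that this bias is at most $C_*v(N)$ for all $N\ge N_0$. On $\Omega$, it follows that $\tilde N\le N_0$ and $\|\tilde f-f\|_p\le6C_*v(N_0)$.

Proposition 3.3 also gives $\mathrm E\max_{N\in\mathcal N}\|V_N\hat\mu-f\|_p^{2\bar p}\le C$. Applying the Cauchy–Schwarz inequality on $\Omega^c$, we obtain $\mathcal R_n(\tilde f)\le C\rho_n(s)$.

For every integer $1\le L\le n^{1/d}$, the definition of $\hat L$ yields
$$\|\hat f^*-f\|_p\le2\|\tilde f-f\|_p+\|S_Lf-f\|_p+\|S_L\xi\|_p.\tag{8}$$
Take a power of two $N\asymp N_*$. Theorem 1.3(i) provides an integer $L\in[N,2N)$ with $\|S_Lf-f\|_p\le CN^{\kappa-s}$, with an extra factor $\ln N$ if $\gamma=0$. This $L$ depends on $f$ but not on the data. Proposition 3.3 therefore bounds the last term of (8) by $Cv(N)$ in $\bar p$-th mean. ∎

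**Proof of Theorem 1.2.** In $\mathcal G_n^0$ the edge is a power of $B$. The preceding lower bound therefore applies with $\kappa_0$ and Proposition 3.2(ii).

If $p\ge p_c$ and $\gamma_0\ne0$, summing Lemma 3.1(a) gives $\|S_Lg\|_p\le CL^{\kappa_0}\|g\|_p$ for every $L\ge1$. Choose $\hat L$ as in Section 3.3, but among the powers of $B$ in $[1,n^{1/d}]$. Then apply (8) at a power $L$ with $v(L)\asymp L^{\kappa_0-s}$. ∎

### 5.2. Proofs of the auxiliary results

**Proof of Lemma 3.1.** Extend $h$ by zero to $\mathbb R$. Let $\zeta$ be an even Schwartz function whose Fourier transform equals $1$ near $0$ and is supported in $[-1,1]$. Put $\zeta_\nu(t)=\nu\zeta(\nu t)$. Then
$$|h-h*\zeta_\nu|(t)\le C_A\nu^{-\delta}(1+\nu|t-t_0|)^{-A}.\tag{9}$$

To see this, split $h$ by a smooth bump of width $1/\nu$ at $t_0$. The inner part is $O(\nu^{-\delta})$ and is supported where $|t-t_0|\le C/\nu$, so it satisfies (9). For each integer $k>\delta$, the $k$-th derivative of the outer part is bounded by $C\nu^{k-\delta}(1+\nu|t-t_0|)^{\delta-k}$. Taylor's formula and the vanishing moments of $\zeta$ give (9) for that part.

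Define
$$h_1=h*\zeta_1,\qquad h_\nu=h*(\zeta_\nu-\zeta_{\nu/2})\quad(2\le\nu\le N),\qquad h_{2N}=h-h*\zeta_N,$$
and
$$t_{\nu,L}(\ell)=h_\nu(\ell/L)+h_\nu\big(-(\ell+2\eta)/L\big).$$
These symbols sum to $h(\ell/L)$, because $h$ vanishes on the negative axis. They satisfy (7) by (9).

Each symbol is an even function of $\ell+\eta$. By (F3), $T=T_{\nu,L}$ enlarges supports by at most $2\nu/N$; for $\nu=2N$ this is trivial. Partition the sphere into the Voronoi cells $Q$ of a maximal $\nu/N$-separated set, and put $g_Q=g\mathbf 1_Q$. The $2\nu/N$-neighborhoods of the cells have bounded overlap and measure $O((\nu/N)^d)$. Therefore
$$\|Tg\|_u^u\le C\sum_Q\|Tg_Q\|_u^u,\tag{10}$$
with the usual change for $u=\infty$.

Let $\omega_L(\ell)=(1+\nu|\ell-t_0L|/N)^{-2}$. Then
$$\sum_\ell\omega_L(\ell)\le\frac{CN}\nu,\qquad\operatorname{Av}\omega_L(\ell)\le\frac C\nu,\qquad|t_{\nu,L}(\ell)|\le C\nu^{-\delta}\omega_L(\ell)(1+\ell/N)^{-d}.$$
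The quantity $e_L(g)^2=\sum_\ell\omega_L(\ell)\|P_\ell g\|_2^2$ thus satisfies
$$e_L(g)\le\|g\|_2,\qquad\operatorname{Av}e_L(g)^u\le C\nu^{-1}\|g\|_2^u\quad(2\le u<\infty).\tag{11}$$
For $u\ge p_c$, (F2) and the Cauchy–Schwarz inequality give
$$\|Tg\|_u\le C\nu^{-\delta-1/2}N^{d/2-d/u}e_L(g).\tag{12}$$
Averaging (12), and using (11) with exponent $2$, proves the second bound in (b).

Next apply (12) to each $g_Q$, and use $\|g_Q\|_2\le C(\nu/N)^{d/2-d/u}\|g_Q\|_u$. With (10) and (11), this proves (a) and, for finite $u$,
$$\big(\operatorname{Av}\|Tg\|_u^u\big)^{1/u}\le C\nu^{\eta-\delta-(d+1)/u}\|g\|_u.\tag{13}$$
This gives the first bound in (b), which for $u=\infty$ is just (a).

At $u=p_c$, the factor in (13) is $C\nu^{-\delta}$. At $u=2$, Parseval's identity bounds the left side by $C\nu^{-\delta-1/2}\|g\|_2$. Riesz–Thorin interpolation for the map $g\mapsto(T_{\nu,L}g)_L$ proves (c).

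Finally, for $1\le u\le2$,
$$\operatorname{Av}\|Tg\|_2^2\le C\nu^{-2\delta-1}\sum_\ell(1+\ell/N)^{-2d}\|P_\ell g\|_2^2\le C\nu^{-2\delta-1}N^{2d/u-d}\|g\|_u^2 .$$
The last step is clear for $u=2$. For $u=1$ it follows from $\|P_\ell g\|_2^2\le Z_\ell(e,e)\|g\|_1^2$, and in between by interpolation. Apply this estimate to $g_Q$. Hölder's inequality gives $\|Tg_Q\|_u\le C(\nu/N)^{d/u-d/2}\|Tg_Q\|_2$, and (10) then yields (d). ∎

**Proof of Proposition 3.2.** Let $\ell(L)$ be the integer in $[L-2,L-1)$. Among the degrees of $g_{\ell(L)}$, only $\ell(L)$ survives $H_L$. For large $L$, the symbol of $H_L$ at that degree is at least $L^{-\delta}$.

*The case $r<2$.* Here $\kappa=\kappa_0$. Put $\beta=s+d-d/r$ and $F=\sum_{\ell\ge1}\ell^{-\beta}Z_\ell(\cdot,e)$, summed through smooth dyadic blocks. By (F1), the block at scale $N$ has $L^r$ norm $O(N^{-s})$, so $F\in\mathcal B^s_{r,\infty}$. By (4),
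$$C\|H_LF\|_1\ge|\langle H_LF,g_{\ell(L)}\rangle|\ge cL^{\eta-\delta-\beta}=cL^{\kappa-s}.$$

*Part (ii) for $p>2$.* Take $F=\sum_{j\ge j_0}B^{-js}g_{\ell(B^j)}\in\mathcal B^s_{\infty,\infty}$. For large $L=B^j$, the operator $H_L$ annihilates every summand except the $j$-th. Hence $|H_LF(e)|\ge cL^{\eta-\delta-s}$, and Nikolskii's inequality gives the claim.

*Part (i) for $p>2$.* Here $\eta>\delta$. We construct $F$ in three steps.

*Step 1: one focusing wave.* Let $a$ be the derivative of order $2d$ of $\exp\{-1/(1-t^2)\}$, extended by zero outside $(-1,1)$. It is even, and positive on $(-1,-1+3\epsilon_0]$ for some $\epsilon_0\in(0,1/3)$. Its Fourier transform satisfies $|\hat a(y)|\le C_A|y|^\eta(1+|y|)^{-A}$.

Let $N$ be a large power of two and $w=N^{1/(d+1)}$. For an integer $\lambda\in[N,3N]$ and a center $z$, put $\theta=\operatorname{dist}(x,z)$ and
$$\pi_w(\theta)=\frac1w\sum_{k\in\mathbb Z}a(k/w)\cos k\theta,\qquad f_{N,\lambda}(x)=w^{-\eta}\pi_w(\theta)G_\lambda(\cos\theta).$$
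Poisson summation gives $\pi_w(\theta)=\hat a(w\theta)+O(w^{-A})$ on $[0,\pi]$, for every $A$. For the main term on $\theta\le\pi/2$, use $|G_\lambda(\cos\theta)|\le C\theta^{-\eta}$. For everything else, use $|G_\lambda|\le CN^\eta$ and take $A$ large. This yields
$$|f_{N,\lambda}(x)|\le C(1+w\theta)^{-d-1}.\tag{14}$$

Since $\pi_w$ is a polynomial in $\cos\theta$ of degree less than $w$,
$$f_{N,\lambda}=w^{-\eta}\sum_{|\ell-\lambda|<w}\alpha_\ell\,G_\ell(\cos\theta).$$
By (3),
$$\alpha_\ell=\frac1\pi\int_0^\pi\pi_w(\theta)\Big\{\cos\big((\ell-\lambda)\theta\big)+\cos\big((\ell+\lambda+2\eta)\theta-\eta\pi\big)\Big\}\,d\theta+O\Big(\frac{\ln N}N\Big).$$
The first cosine contributes exactly $w^{-1}a((\ell-\lambda)/w)$. The second contributes $O(w/N)$ after integration by parts, because $|\pi_w|\le C$ and $|\pi_w'|\le Cw$. As $d\ge2$, we have $w^2=o(N)$. Thus, uniformly in $\ell$ and $\lambda$,
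$$\alpha_\ell=w^{-1}\big\{a((\ell-\lambda)/w)+o(1)\big\}.\tag{15}$$

*Step 2: placing the waves.* Let $I_N$ be the set of multiples of $\lceil\epsilon_0w\rceil$ in $[N,3N]$. It has $O(N/w)=O(w^d)$ elements. Fix two caps of radius $\pi/16$ whose centers are $\pi/4$ apart.

Give the waves $f_{N,\lambda}$, $\lambda\in I_N$, centers that are $c/w$-separated. Place these in the first cap if $\log_2N$ is even, and in the second otherwise. By (14), every subsum of the waves at a given scale is bounded by a constant. Hence
$$F=\sum_{N}N^{-s}\sum_{\lambda\in I_N}f_{N,\lambda}\in\mathcal B^s_{\infty,\infty},$$
where $N$ runs over all sufficiently large powers of two.

*Step 3: every edge meets a wave.* Let $L\in[N,2N]$, and put $W=N/w$. Choose $\lambda\in I_N$ with
$$\epsilon_0w\le L-\lambda+w\le3\epsilon_0w,$$
and let $z$ be the center of $f_{N,\lambda}$. For large $N$,
$$H_Lf_{N,\lambda}(z)=w^{-\eta}\sum_{\lambda-w<\ell<L}(1-\ell/L)^\delta\,\alpha_\ell\,G_\ell(1).$$
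Every value $a((\ell-\lambda)/w)$ in this range is positive. The degrees with $\epsilon_0w/4\le\ell-\lambda+w\le\epsilon_0w/2$ contribute at least $cW^{\eta-\delta}$. The errors in (15) contribute $o(W^{\eta-\delta})$. Therefore
$$H_Lf_{N,\lambda}(z)\ge cW^{\eta-\delta}.\tag{16}$$

It remains to bound the other waves $f_{N',\lambda'}$. Those with $N'\notin[N/8,2N]$ are annihilated by $H_L$. Put $K=W^{\min(1,\eta-\delta)/2}$. Call a remaining wave *near* if $|\lambda'-L|\le4Kw$, and *far* otherwise.

There are $O(K)$ near waves. Since $Kw=o(N)$, they have $N'\in\{N/2,N,2N\}$, so their centers lie at distance between $c/w$ and $\pi/2$ from $z$. By (3) and (15), each satisfies $|H_Lf_{N',\lambda'}(z)|\le C$. Together they contribute
$$O(KN^{-s})=o(W^{\eta-\delta}N^{-s})$$
to $H_LF(z)$.

Let $F'$ be the part of $F$ formed by the far waves. It has degree $O(N)$, and $\|F'\|_\infty\le CN^{-s}$. All its degrees satisfy $|\ell-L|\ge2Kw$. Decompose $H_L$ by Lemma 3.1. Part (a) gives
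$$\sum_{\nu\le W/\sqrt K}\|T_{\nu,L}F'\|_\infty\le C(W/\sqrt K)^{\eta-\delta}N^{-s}=o(W^{\eta-\delta}N^{-s}).$$
For $\nu>W/\sqrt K$, (7) bounds the symbol by $C_AK^{-A/2}$ on the degrees of $F'$. By Nikolskii's inequality and Parseval's identity, these terms total at most $C_AN^{d/2-s}K^{-A/2}\ln N$. Since $K$ is a positive power of $N$, this is $O(N^{-s})$ for large $A$.

Combining these bounds with (16),
$$\|H_LF\|_\infty\ge cW^{\eta-\delta}N^{-s}=cN^{\kappa+d/p-s}.$$
Nikolskii's inequality now gives $\|H_LF\|_p\ge cL^{\kappa-s}$. ∎

**Proof of Proposition 3.3.** We may assume $p\ge2$. The kernel $\mathcal K$ of $m(D)$ satisfies $\|\mathcal K(x,\cdot)\|_2^2\le CN^d$ and $|\mathcal K|\le CN^d$. Bernstein's inequality therefore gives, for all $u\ge2$,
$$\big(\mathrm E|m(D)\xi(x)|^u\big)^{1/u}\le C\big\{(uN^d/n)^{1/2}+uN^d/n\big\}.\tag{17}$$
This bound holds for every $N\ge1$. In the stated range it implies $\mathrm E\|m(D)\xi\|_p\le Cv(N)$. For finite $p$, take $u=p$. For $p=\infty$, take $u=\ln n$ and use Nikolskii's inequality.

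We now use the moment form of Talagrand's inequality [12, Proposition 3.1]. For independent centered vectors $U_i$ in a separable normed space, $S=\|\sum_iU_i\|$ and $k\ge1$, it states that
$$(\mathrm ES^k)^{1/k}\le C\Big\{\mathrm ES+\sqrt k\,\sigma_*+k\big(\mathrm E\max_i\|U_i\|^k\big)^{1/k}\Big\}.$$
Here $C$ is universal, and $\sigma_*^2$ is the supremum of $\sum_i\mathrm E\langle U_i,g\rangle^2$ over the dual unit ball.

Take $U_i=n^{-1}\{Y_i\mathcal K(\cdot,X_i)-m(D)f\}$. By interpolation, $m(D)$ maps $L^{p'}$ to $L^2$ with norm $O(N^{d/2-d/p})$, where $p'$ is conjugate to $p$. Hence
$$\sigma_*\le CN^{-d/p}(N^d/n)^{1/2}.$$
Also $\|U_i\|_p\le Cn^{-1}(|Y_i|+M)N^{d-d/p}$ and $(\mathrm E\max_i|Y_i|^k)^{1/k}\le Cn^{1/k}\sqrt k$.

Since $N^d\le n/\ln^2n$, the last two terms in Talagrand's inequality are at most $C_A\sqrt{\ln n}\,N^{-d/p}(N^d/n)^{1/2}$. This is $O(v(N))$, because $N\ge e^{\sqrt{\ln n}}$. ∎

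**Proof of Proposition 3.4.** Choose $\beta>1$ and an interval $[t_-,\beta^2t_-]\subset(1/B,1)$ on which $\varphi$ is smooth and positive. Fix a nonzero $a_1\in C_c^\infty(1,\beta)$ with $0\le a_1\le1$, and put $\Xi_{N'}=a_1(D/N')\xi$.

Given $L$, let $N'$ be the power of $\beta$ in $[t_-L,\beta t_-L)$. By (F1), the operator $U=a_1(D/N')/\varphi(D/L)$ is uniformly bounded on $L^p$. By (5),
$$U(\hat f-f)=\Xi_{N'}+\{a_1(D/N')-U\}f .$$
The last operator annihilates all degrees below $N/B$. It therefore suffices to show that, with probability tending to one, $\|\Xi_{N'}\|_p\ge cv(N)$ for every power $N'$ of $\beta$ in $[N/B,Bn^{1/d}]$.

Let $\mathcal K$ be the kernel of $a_1(D/N')$. The errors give
$$\mathrm E\,\Xi_{N'}(x)^2\ge\sigma^2\|\mathcal K(x,\cdot)\|_2^2/n\ge cN'^d/n,$$
while (17) gives $\mathrm E\,\Xi_{N'}(x)^4\le C(N'^d/n)^2$. Hölder's inequality yields $\mathrm E\|\Xi_{N'}\|_1\ge c(N'^d/n)^{1/2}$.

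By (F1), replacing $(X_i,Y_i)$ by an independent copy $(X_i',Y_i')$ changes $\|\Xi_{N'}\|_1$ by at most $C(|Y_i|+|Y_i'|)/n$. The Efron–Stein inequality bounds its variance by $C/n$. Consequently,
$$\Pr\big\{\|\Xi_{N'}\|_1\le c'(N'^d/n)^{1/2}\big\}\le CN'^{-d}.$$
These probabilities sum to $O(N^{-d})$. This settles $p<\infty$, and also the scales $N'\ge N\ln n$ when $p=\infty$.

Now let $p=\infty$ and $N'<N\ln n$. Choose about $N'^{d/2}$ points $z_j$ that are $N'^{-1/2}$-separated. Given the design, $(\Xi_{N'}(z_j))_j$ is Gaussian with covariance
$$\Gamma_{jk}=\frac{\sigma^2}{n^2}\sum_i\mathcal K(z_j,X_i)\mathcal K(z_k,X_i).$$
By (F1), $|\Gamma_{jk}|\le C_AN'^{-A}/n$ for $j\ne k$. Each $\Gamma_{jj}$ has mean of order $N'^d/n$ and variance $O(N'^{3d}/n^3)$.

By the Chebyshev and Markov inequalities, outside an event of probability $O(N'^d/n)$, at least half of the $\Gamma_{jj}$ exceed half their means. On those indices, $\Gamma$ dominates $cN'^d/n$ times the identity. Anderson's inequality then gives, for a standard normal $Z$,
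$$\Pr\big\{\|\Xi_{N'}\|_\infty\le\epsilon\,v(N')\mid X_1,\dots,X_n\big\}\le\Pr\big\{|Z|\le C\epsilon\sqrt{\ln n}\big\}^{cN'^{d/2}}.$$
Since $N^d\ge n^\alpha$, the right side is at most $1/n$ for a small fixed $\epsilon$ and large $n$. Since $N^d\le n^{1-\alpha}$, the exceptional probabilities sum to $o(1)$ over these scales. ∎
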